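# Root-n estimation and testing of the error distribution in functional linear models without rate, entropy or independence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error distribution in the linear model with a real response and a Hilbert space valued covariate. Known expansions of the residual empirical distribution function need errors independent of the covariate, a Donsker condition, and a rate for the slope estimator. We construct an estimator with a uniform root-$n$ expansion that needs none of these. It covers every slope, every covariate with a finite second moment, and all conditionally centred errors with bounded conditional variances and uniformly bounded, uniformly Lipschitz conditional densities. For the ordinary residual empirical distribution function we show that the Donsker condition is redundant. Goodness-of-fit tests follow for simple hypotheses and for normality.

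## 1 Introduction

We are interested in the distribution function $F$ of the error in the model $Y=\alpha+\langle X,\beta\rangle+\varepsilon$, where $X$ takes values in a Hilbert space. Inference on $F$ is usually based on the empirical distribution function $\hat F_n$ of residuals. For covariates of fixed dimension see Koul (2002), and for growing dimension Mammen (1996) and Chen and Lockhart (2001).

The closest work is Theorem 2.1 of Neumeyer and Selk (2025), which builds on Neumeyer and Selk (2024). In the model with intercept it states that

$$\hat F_n(z)=F_n(z)+f(z)\bar\varepsilon_n+o_{\mathbb P}(n^{-1/2})\quad\text{uniformly in }z.\tag{1.1}$$

Here $F_n$ and $\bar\varepsilon_n$ are the empirical cdf and the mean of the true errors, and $f=F'$. There are three restrictions.

1. The difference $\hat\beta-\beta$ has to lie in a set that generates a Donsker class of indicators.
2. The rate $\|\hat\beta-\beta\|=o_{\mathbb P}(n^{-1/4})$ is assumed in the cases without intercept. With intercept only consistency is assumed, but this does not suffice (Remark 2.4).
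3. The error has to be independent of $X$. In their Section 6 the authors explain that otherwise a term linear in $\hat\beta-\beta$ appears, which typically destroys the root-$n$ rate.

Our main result, Theorem 2.1, removes all three restrictions for an explicit estimator of $F$. Nothing is assumed about $\beta$ or about the eigenvalues of the covariance operator. The conditional law of $\varepsilon$ given $X=x$ need not even be continuous in $x$. Under independence the expansion reduces to (1.1). Theorem 2.3 concerns $\hat F_n$ itself, with an arbitrary parameter estimator. It shows that under the rate $o_{\mathbb P}(n^{-1/4})$ the Donsker condition can be deleted from all three cases of their theorem.

Several tools come from earlier work. Fitting two nuisance quantities on separate subsamples is the double cross-fitting of Newey and Robins (2018). Hirshberg et al. (2019) use strongly undersmoothed ridge regression to estimate a linear functional with a non-smooth representer. Pairing a fine resolution in one factor with a coarse one in another is familiar from Robins et al. (2008). Our bounds for ridge regression use the exchangeability argument of Mourtada and Rosasco (2022). Theorem 2.3 uses Gaussian perturbations as in Langford and Shawe-Taylor (2002), chained in the spirit of Audibert and Bousquet (2007).

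Wornbard et al. (2026) debias kernel measures of noise heterogeneity under a condition on the product of two nuisance rates. In our problem the second nuisance function is the conditional error density, for which no rate is available. The main new step is to split this density into frequency bands in the error variable and to correct each band with its own ridge penalty.

Section 2 contains the estimator and the expansions, Section 3 the tests, and Section 4 some open questions. Auxiliary results are proved in the appendix.

## 2 Model, assumptions and expansions of the estimated cdf

Let $\mathcal H$ be a separable Hilbert space and

$$Y_i=\alpha+\langle X_i,\beta\rangle+\varepsilon_i=\langle U_i,\theta\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$

where $U_i=(1,X_i)$ and $\theta=(\alpha,\beta)$ belong to $\mathbb R\times\mathcal H$. Symbols without index refer to an independent copy of an observation. We write $F(z|x)$ for the conditional cdf of $\varepsilon$, and $F$, $f$ for its marginal cdf and density.

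- **(M)** The pairs $(X_i,\varepsilon_i)$ are iid, $E|\varepsilon|<\infty$ and $E[\varepsilon|X]=0$.
- **(e)** There are conditional densities with $f(z|x)\le L$ and $|f(z|x)-f(z'|x)|\le L|z-z'|$ for all $x,z,z'$.
- **(X)** $E\|X\|^2<\infty$.
- **(v)** $E[\varepsilon^2|X]\le\sigma^2$ for a constant $\sigma$.

These conditions follow from those of Neumeyer and Selk (2025, Theorem 2.1(i)). They also allow $\varepsilon=s(X)\varepsilon_0$, with $\varepsilon_0$ as in that theorem and any measurable $s$ bounded away from zero and infinity.

We now define the estimator. Discarding at most two observations, let $n=3m$, and split the indices into blocks $J_1,J_2,J_3$ of size $m$. For responses $R_j$ put

$$\operatorname{ridge}(J,R;t,a)=\arg\min_{b\in\mathbb R\times\mathcal H}\Big\{\sum_{j\in J}\frac{(R_j-\langle U_j,b\rangle)^2}{\max(t^2,\|U_j\|^2)}+a\|b\|^2\Big\}.$$

Fix any $\rho\ge1$ and any continuously differentiable probability density $\kappa$ supported in $[-1,1]$. Let $\kappa_k(z)=2^k\kappa(2^kz)$, $\psi_0=\kappa_0$ and $\psi_k=\kappa_k-\kappa_{k-1}$ for $k\geq1$. Let $K=\lfloor\frac14\log_2m\rfloor$.

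1. Compute $\tilde\theta=\operatorname{ridge}(J_1,Y;m^{1/4},1)$ and the residuals $e_i=Y_i-\langle U_i,\tilde\theta\rangle$, $i\in J_2\cup J_3$.
2. For $k=0,\dots,K$ compute $\hat b_k=\operatorname{ridge}(J_2,e;\rho,3^k)$. Let $c_k(x)$ be the point of $[-B_k,B_k]$ nearest to $\langle(1,x),\hat b_k\rangle$, where $B_k=\sqrt m\,3^{-3k/2}$.
3. With bars denoting averages over $J_3$, put

$$\check F(z)=\frac1m\sum_{i\in J_3}I\{e_i-\bar e\le z\},\qquad D(z)=\sum_{k=0}^K\frac1m\sum_{i\in J_3}\psi_k(z-e_i)\big(c_k(X_i)-\bar c_k\big).$$

Let $\check F_n$ and $\tilde F_n$ be the averages of $\check F$ and of $\check F+D$, respectively, over the three cyclic permutations of the blocks.

To describe the expansion, let $\omega=\max(\rho,\|U\|)$ and $V=U/\omega$, regarded as functions of $X$. Let $\Pi$ be the orthogonal projection in $L^2(P_X)$ onto the closure of $\{\langle V,c\rangle:c\in\mathbb R\times\mathcal H\}$, and put

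$$\gamma_z=f(z)+\omega^{-1}\,\Pi\big[\omega\,(f(z|\cdot)-f(z))\big].$$

We use a version that is continuous in $z$; its existence is shown below. If $\|U\|\le\rho$ almost surely, $\gamma_z$ is the projection of $f(z|\cdot)$ onto the closure of the affine functions.

**Theorem 2.1.** *Assume (M), (e), (X) and (v), and let $\alpha\in\mathbb R$ and $\beta\in\mathcal H$ be arbitrary.*

*(i) Uniformly in $z\in\mathbb R$,*

$$\tilde F_n(z)=F_n(z)+\frac1n\sum_{i=1}^n\gamma_z(X_i)\varepsilon_i+o_{\mathbb P}(n^{-1/2}).$$

*(ii) If $\varepsilon$ is independent of $X$, both $\tilde F_n$ and the uncorrected estimator $\check F_n$ have the expansion (1.1).*

*(iii) For each $R<\infty$, $\sqrt n\sup_z|\tilde F_n(z)-F(z)|=O_{\mathbb P}(1)$ uniformly over all models in which $\|\theta\|$, $E\|X\|^2$, $L$ and $\sigma$ are at most $R$.*

**Proof of Theorem 2.1.** We treat one ordering of the blocks. The symbols $P$ and $\operatorname{Cov}$ refer to integration over $(X,\varepsilon)$ with all estimated quantities held fixed, and $P_m$ is the average over $J_3$. Constants $C$ depend only on $L,\sigma,E\|X\|^2,\rho$ and $\kappa$. All remainders are uniform in $z$.

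Replacing $\theta$ by its projection onto the orthogonal complement of $\ker E[U\otimes U]$ almost surely leaves the data unchanged. We therefore assume that $\theta$ lies in this complement. Put $b=\theta-\tilde\theta$ and $\Delta=\langle U,b\rangle$, so that $e=\varepsilon+\Delta$. Let $\mu_B(t)=\min(t^2,B|t|)$, and note that $\mu_B(t_1+t_2+t_3)\le9\sum_j\mu_B(t_j)$.

By Lemma A.2 there is a sequence $\eta_m\to0$ such that, with probability tending to one,

$$\|b\|\le\eta_m,\qquad P\mu_1(\Delta)\le\eta_m m^{-1/2}.\tag{2.1}$$

The first block is independent of the others, so it suffices to treat an arbitrary deterministic sequence $b=b_m$ satisfying (2.1). Then

$$P|\Delta|\le(P\mu_1(\Delta))^{1/2}+P\mu_1(\Delta)=o(m^{-1/4}).$$

*Step 1: the uncorrected estimator.* Since $P\Delta^2\le C\eta_m^2$,

$$\bar e=P_m\varepsilon+P\Delta+o_{\mathbb P}(m^{-1/2})=o_{\mathbb P}(m^{-1/4}).$$

The functions $I\{e\le z+s\}-I\{\varepsilon\le z\}$, with $z\in\mathbb R$ and $|s|\le m^{-1/5}$, have second moments at most $L(m^{-1/5}+P|\Delta|)\to0$. The maximal inequality (A.1) with envelope one gives

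$$\check F(z)=P_mI\{\varepsilon\le z\}+P\big[F(z+\bar e-\Delta|X)-F(z|X)\big]+o_{\mathbb P}(m^{-1/2}).$$

By (e), $|F(z+t|x)-F(z|x)-f(z|x)t|\le L\mu_1(t)$. Hence

$$\check F(z)=P_mI\{\varepsilon\le z\}+f(z)P_m\varepsilon-\operatorname{Cov}(f(z|X),\Delta)+o_{\mathbb P}(m^{-1/2}).\tag{2.2}$$

*Step 2: the size of $c_k$.* Let $G_k=(3^k+\sum_{j\in J_2}V_j\otimes V_j)^{-1}$ and $\ell_k=\langle V,G_kV\rangle\le3^{-k}$. The normal equations give

$$\langle U,\hat b_k\rangle=\Delta-A_k+N_k,\qquad A_k=3^k\langle U,G_kb\rangle,\qquad N_k=\sum_{j\in J_2}\langle U,G_kV_j\rangle\frac{\varepsilon_j}{\omega_j}.$$

The Cauchy–Schwarz inequality with Lemma A.1(a) bounds $A_k$, and (M), (v) bound $N_k$:

$$EP|A_k|\le C\eta_m3^{k/2}m^{-1/2},\qquad EPN_k^2\le\sigma^2E[\omega^2\ell_k].\tag{2.3}$$

Put $r_k=EP\mu_{B_k}(\langle U,\hat b_k\rangle)$. Since $3^k\le\sqrt m$ for $k\le K$,

$$r_k\le9\big(\max(1,B_k)P\mu_1(\Delta)+B_kEP|A_k|+EPN_k^2\big)\le C\eta_m3^{-k}+CE[\omega^2\ell_k].$$

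By Lemma A.1(b), $\ell_k\to0$ in probability. Dominated convergence now yields

$$EPc_k^2\le r_k\le C3^{-k},\qquad r_k\to0\text{ for each fixed }k.\tag{2.4}$$

*Step 3: the sampling error of the correction.* With $c_k^\circ=c_k-Pc_k$, the $k$-th summand of $D(z)$ equals

$$\operatorname{Cov}(\psi_k(z-e),c_k)+(P_m-P)[\psi_k(z-e)c_k^\circ]-P_m\psi_k(z-e)\,P_mc_k^\circ.\tag{2.5}$$

The function $\psi_k$ has total variation at most $C2^k$, and $E[\psi_k(z-e)^2|X]\le C2^k$. Apply (A.1) conditionally on the second block, with envelope $C2^k|c_k^\circ|$ and $s^2=C2^kP(c_k^\circ)^2$. The conditional mean of $\max_{i\in J_3}c_k^\circ(X_i)^2$ is at most $\min(4B_k^2,mPc_k^2)$. By Jensen's inequality,

$$\sqrt m\,E\sup_z\big|(P_m-P)[\psi_k(z-e)c_k^\circ]\big|\le C(k+1)\Big(2^{k/2}r_k^{1/2}+2^k\min(3^{-3k/2},r_k^{1/2})\Big).$$

By (2.4) and dominated convergence, the sum of these bounds over $k\le K$ tends to zero.

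For the last term in (2.5), integration by parts gives

$$\max_{k\le K}\sup_z|P_m\psi_k(z-e)|\le2L+C2^K\sup_t|(P_m-P)I\{e\le t\}|=O_{\mathbb P}(1).$$

Also $\sum_kE|P_mc_k^\circ|\le m^{-1/2}\sum_kr_k^{1/2}=o(m^{-1/2})$. Writing $f_k(\cdot|x)=\psi_k*f(\cdot|x)$, we obtain

$$D(z)=\sum_{k=0}^K\operatorname{Cov}\big(f_k(z-\Delta|X),c_k\big)+o_{\mathbb P}(m^{-1/2}).$$

*Step 4: cancellation of the bias.* By (e), $|f_k|\le3L2^{-k}$. Further, $|\langle U,\hat b_k\rangle-c_k|\le\mu_{B_k}(\langle U,\hat b_k\rangle)/B_k$. Replacing $c_k$ by $\Delta+N_k$ in the last sum therefore causes an error whose expected supremum is at most

$$C\sum_{k\le K}2^{-k}\Big(\frac{r_k}{B_k}+EP|A_k|\Big)\le\frac C{\sqrt m}\sum_{k\le K}\Big(\frac{\sqrt3}2\Big)^k(3^kr_k+\eta_m)=o(m^{-1/2}).$$

Since $\sum_{k\le K}\psi_k=\kappa_K$,

$$\Big|\sum_{k\le K}f_k(z-\Delta|X)-f(z|X)\Big|\le L\big(2^{-K}+\min(|\Delta|,1)\big).$$

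The covariance of this difference with $\Delta$ is bounded by $C(2^{-K}P|\Delta|+P\mu_1(\Delta)+(P|\Delta|)^2)=o(m^{-1/2})$. Thus

$$D(z)=\operatorname{Cov}(f(z|X),\Delta)+m^{-1/2}\sum_{k=0}^K\Xi_{3^k}(g^\Delta_{k,z})+o_{\mathbb P}(m^{-1/2}).\tag{2.6}$$

Here $g^\Delta_{k,z}=\omega\,(f_k(z-\Delta|X)-Pf_k(z-\Delta|X))$, and $\Xi_a$, $\Xi$ are the linear maps of Lemma A.3, computed from the second block.

*Step 5: the linear term.* For every $x$ we have $\int|f_k|\,dz\le2$, so $\int f_k^2\,dz\le C2^{-k}$. Moreover $|f_k'|\le2L$. As $\psi_k$ is supported in $[-1,1]$, Chebyshev's inequality gives, for $t\ge1$,

$$\int(f_k')^2dz\le Ct+2L\int_{|z|>t+1}|f_k'|\,dz\le Ct+C2^kt^{-2}.$$

Taking $t=2^{k/3}$ we get

$$\int P(g^\Delta_{k,z})^2dz\le C2^{-k},\qquad\int P(\partial_zg^\Delta_{k,z})^2dz\le C2^{k/3}.\tag{2.7}$$

The same bounds hold for $g^0_{k,z}$, defined with $\Delta=0$.

Functions $u$ in the Sobolev space $H^1(\mathbb R)$ satisfy $\sup u^2\le\|u\|_2\|u'\|_2$. Let $\xi$ be a bounded linear map from $L^2(P_X)$ to square integrable random variables, and let $z\mapsto g_z$ belong to $H^1(\mathbb R;L^2(P_X))$. Then $z\mapsto\xi(g_z)$ has a version with paths in $H^1(\mathbb R)$, and

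$$E\sup_z\xi(g_z)^2\le\Big(\int E\xi(g_z)^2dz\int E\xi(\partial_zg_z)^2dz\Big)^{1/2}.\tag{2.8}$$

By (2.7) and Lemma A.3, each of $\Xi_{3^k}(g^\Delta_{k,z})$, $\Xi(g^0_{k,z})$ and $\Pi g^0_{k,z}$ has expected squared supremum at most $C2^{-k/3}$. Since $\sum_{k\geq0}g^0_{k,z}=\omega(f(z|\cdot)-f(z))$ in $L^2(P_X)$, this provides the continuous version of $\gamma_z$.

Now fix $k$. By dominated convergence,

$$\int P(g^\Delta_{k,z}-g^0_{k,z})^2dz\le C2^{k/3}P[\omega^2\min(\Delta^2,1)]\to0.$$

By Lemma A.3 and dominated convergence, $\int E[(\Xi_{3^k}-\Xi)(g^0_{k,z})^2]\,dz\to0$. Two applications of (2.8) show that $\sup_z|\Xi_{3^k}(g^\Delta_{k,z})-\Xi(g^0_{k,z})|\to0$ in $L^2$. The geometric bound above allows summation over $k$, so

$$\sum_{k\le K}\Xi_{3^k}(g^\Delta_{k,z})=m^{-1/2}\sum_{j\in J_2}(\gamma_z(X_j)-f(z))\varepsilon_j+o_{\mathbb P}(1).\tag{2.9}$$

*Step 6: conclusion.* Add (2.2) and (2.6), and insert (2.9). The covariances cancel. In the three permutations each block serves once as $J_2$ and once as $J_3$, which proves (i). Under independence $\gamma_z=f(z)$ and the covariance in (2.2) vanishes, which proves (ii).

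For (iii), take any sequence of models obeying the bound $R$. By the last assertion of Lemma A.2, (2.1) holds with probability arbitrarily close to one if $\eta_m$ is a sufficiently large constant. Let $C$ depend on this constant as well. Then $P|\Delta|=O(m^{-1/4})$, $\bar e=O_{\mathbb P}(m^{-1/4})$ and $r_k\le C3^{-k}$. The inequalities of Steps 1–4 give (2.2) and (2.6) with remainders $O_{\mathbb P}(m^{-1/2})$. The sum in (2.6) is $O_{\mathbb P}(1)$ by the geometric bound in Step 5. This proves (iii). $\Box$

Write $\iota_z=I\{\varepsilon\le z\}-F(z)+\gamma_z(X)\varepsilon$.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, $\sqrt n(\tilde F_n-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process $\mathbb G$ with covariance $E[\iota_y\iota_z]$.*

**Proof of Corollary 2.2.** The finite-dimensional distributions converge by the central limit theorem. The processes $\sqrt n(F_n-F)$ and $\sqrt n\bar\varepsilon_nf$ are asymptotically tight. Each $\Xi(g^0_{k,\cdot})$ is tight by the central limit theorem in the Hilbert space $H^1(\mathbb R)$. By Step 5 the tails of the series over $k$ are small uniformly in $m$, so its sum is tight too. $\Box$

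We turn to the ordinary residual cdf $\hat F_n(z)=n^{-1}\sum_iI\{Y_i-\langle U_i,\hat\theta\rangle\le z\}$. The estimator $\hat\theta=(\hat\alpha,\hat\beta)$ may depend on the whole sample in any way.

**Theorem 2.3.** *Assume (M), (e) and (X). Let $\|\hat\theta-\theta\|=O_{\mathbb P}(\delta_n)$ with $n^{-1/2}\le\delta_n\to0$. Then*

$$\sup_z\big|\hat F_n(z)-F_n(z)-\langle E[f(z|X)U],\hat\theta-\theta\rangle\big|=O_{\mathbb P}\big(\delta_n^2+(\delta_n^2/n)^{1/3}\big).$$

*In particular, let $\varepsilon$ be independent of $X$ and $\|\hat\beta-\beta\|=o_{\mathbb P}(n^{-1/4})$.*

*(i) If $\hat\alpha=\bar Y_n-\langle\bar X_n,\hat\beta\rangle$ and $E\varepsilon^2<\infty$, then (1.1) holds.*

*(ii) If $\alpha=\hat\alpha=0$, then $\hat F_n(z)=F_n(z)+f(z)\langle EX,\hat\beta-\beta\rangle+o_{\mathbb P}(n^{-1/2})$ uniformly in $z$.*

**Proof of Theorem 2.3.** Let $\delta=A\delta_n$ for a fixed $A\ge1$, and put

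$$Z(z,b)=\sum_{i=1}^n\big(I\{\varepsilon_i\le z+\langle U_i,b\rangle\}-F(z+\langle U_i,b\rangle|X_i)\big).$$

We first show that

$$\sup_z\sup_{\|b\|\le\delta}|Z(z,b)-Z(z,0)|=O_{\mathbb P}((n\delta)^{2/3}).\tag{2.10}$$

With probability tending to one, $n^{-1}\sum_i\|U_i\|\le2E\|U\|$. Conditionally on the covariates, apply Lemma A.4 with radius $2\delta$ at the $O(n^{3/2})$ points of $\delta\mathbb Z\cap[-3n,3n]$. Since $Z(z,b)=Z(z',b+(z-z',0))$, this covers all $|z|\le2n$.

With probability tending to one, all $|\varepsilon_i|$ and $\|U_i\|$ are at most $n$. For $|z|>2n$ the indicators in $Z(z,b)$ and $Z(z,0)$ then agree. The remaining difference is at most $\sum_i\mathbb P(|\varepsilon_i|>n\mid X_i)$, whose mean is at most $E|\varepsilon|$. This proves (2.10).

As $A$ is arbitrary, (2.10) and Taylor's formula give

$$\hat F_n(z)-F_n(z)=\Big\langle\frac1n\sum_if(z|X_i)U_i,\hat\theta-\theta\Big\rangle+O_{\mathbb P}\big(\delta_n^2+(\delta_n^2/n)^{1/3}\big).$$

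The function $Q(z)=n^{-1}\sum_if(z|X_i)U_i-E[f(z|X)U]$ has a Lipschitz constant $L_n=O_{\mathbb P}(1)$, and $E\int\|Q\|^2dz\le LE\|U\|^2/n$. Hence

$$\sup_z\|Q(z)\|^3\le\tfrac32L_n\int\|Q\|^2dz=O_{\mathbb P}(1/n).$$

Since $\delta_nn^{-1/3}\le(\delta_n^2/n)^{1/3}$ for large $n$, the first assertion follows.

In (i) and (ii) we may take $\delta_n=o(n^{-1/4})$, which makes the remainder $o_{\mathbb P}(n^{-1/2})$. In (i) we use $\hat\alpha-\alpha=\bar\varepsilon_n-\langle\bar X_n,\hat\beta-\beta\rangle$ and $\|\bar X_n-EX\|=O_{\mathbb P}(n^{-1/2})$. $\Box$

**Remark 2.4.** For arbitrary estimators, $o_{\mathbb P}(n^{-1/4})$ cannot be weakened to $O_{\mathbb P}(n^{-1/4})$. Let $\mathcal H=\mathbb R$, and let $X$ and $\varepsilon$ be independent and standard normal. Let $\hat\beta$ be the least squares slope plus $n^{-1/4}$, take $\hat\alpha$ as in (i), and put $d=\hat\beta-\beta$. Half-planes form a Donsker class, so up to $o_{\mathbb P}(n^{-1/2})$,

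$$\hat F_n(z)-F_n(z)=\Phi\Big(\frac{z+\bar\varepsilon_n-\bar X_nd}{\sqrt{1+d^2}}\Big)-\Phi(z)=\phi(z)\bar\varepsilon_n-\frac{z\phi(z)}{2\sqrt n}.$$

Thus (1.1) fails. The example meets the hypotheses of Theorem 2.1(i) in the November 2025 version of Neumeyer and Selk (2025), so that statement needs an additional condition. In its proof, $X$ is replaced by $EX$ inside the squared Taylor remainder. Their results on composite hypotheses assume the rate and are unaffected.

## 3 Goodness-of-fit testing based on the estimated cdf

### 3.1 Simple hypothesis

To test $H_0:F=F_0$ for a continuous cdf $F_0$, we use

$$T_n=n\int(\tilde F_n-F_0)^2\,dF_0.$$

By Corollary 2.2, its limit under $H_0$ is $\int\mathbb G^2dF$.

### 3.2 Composite hypothesis

To test $H_0:F\in\{F_\vartheta=\Phi(\cdot/\vartheta):\vartheta>0\}$, we use

$$T_n=n\int(\tilde F_n-F_{\tilde\vartheta})^2\,dF_{\tilde\vartheta},\qquad\tilde\vartheta^2=\frac1n\sum_{i=1}^ne_i^2I\{\|U_i\|^2\le\sqrt m\},$$

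with $T_n=0$ if $\tilde\vartheta=0$. Here $e_i$ comes from the permutation in which $i$ lies in the third block.

For either hypothesis, critical values can be obtained by subsampling (Politis and Romano, 1994). Let $n_0\to\infty$ with $n_0/n\to0$. Compute the statistic on $\lfloor n/n_0\rfloor$ disjoint subsamples of size $n_0$, and let $\hat q$ be the empirical $(1-\tau)$-quantile of these values, where $0<\tau<1$.

**Theorem 3.1.** *Assume (M), (e), (X) and (v).*

*(i) If $F=F_\vartheta$, the normality statistic converges in distribution to $\int\mathbb G_*^2dF$. The centred Gaussian process $\mathbb G_*$ has the covariance of*

$$\iota_z^*=\iota_z+\frac z{2\vartheta}\,\phi\Big(\frac z\vartheta\Big)\Big(\frac{\varepsilon^2}{\vartheta^2}-1\Big).$$

*If $\varepsilon$ is independent of $X$, this is the distribution-free limit of Neumeyer and Selk (2025, Theorem 3.1(i)), and $\tilde F_n$ may be replaced by $\check F_n$.*

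*(ii) For both hypotheses, the test that rejects when $T_n>\hat q$ has asymptotic level $\tau$ and is consistent against every fixed alternative.*

**Proof of Theorem 3.1.** (i) With $I_i=I\{\|U_i\|^2\le\sqrt m\}$,

$$e_i^2I_i-\varepsilon_i^2=-\varepsilon_i^2(1-I_i)+\Delta_i^2I_i+2\varepsilon_i\Delta_iI_i.$$

The first two terms have absolute means $o(m^{-1/2})$, by (X), (v) and Lemma A.2. The block average of the third has second moment at most $4\sigma^2E[\Delta_i^2I_i]/m=o(1/m)$. Under null and alternative alike, therefore, $\tilde\vartheta^2=n^{-1}\sum_i\varepsilon_i^2+o_{\mathbb P}(n^{-1/2})$.

Under the null, a Taylor expansion in $\vartheta$ and Theorem 2.1 show that $\tilde F_n-F_{\tilde\vartheta}$ is uniformly asymptotically linear with influence function $\iota^*_z$. Weak convergence follows as in Corollary 2.2. Since $F_{\tilde\vartheta}\to F$ in total variation in probability, the statistic converges as claimed. Under independence, use Theorem 2.1(ii).

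(ii) Fix $z\ne0$ with $0<F(z)<1$. Given $X$, both $\iota_z$ and $\iota_z^*$ are the sum of $I\{\varepsilon\le z\}$ and a polynomial in $\varepsilon$. The conditional law has no atoms, so either can vanish almost surely only if its polynomial is constant. For $\iota_z^*$ the quadratic coefficient is nonzero. For $\iota_z$ we would get $I\{\varepsilon\le z\}=F(z)$, which is impossible.

Each null limit is therefore a nonzero weighted sum of independent $\chi_1^2$ variables. Its cdf is continuous and strictly increasing on $[0,\infty)$. The subsample statistics are iid and their number diverges. By Chebyshev's inequality their empirical cdf converges pointwise in probability to this cdf. Thus $\hat q$ converges to the correct quantile.

Under an alternative, $T_n/n$ converges in probability to $\int(F-F_*)^2dF_*>0$. Here $F_*=F_0$, or $F_*=F_\vartheta$ with $\vartheta^2=E\varepsilon^2$. The ratio $\hat q/n_0$ has the same limit, and $n_0/n\to0$. $\Box$

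## 4 Conclusion and future work

The error distribution in a functional linear model can be estimated and tested at the parametric rate for every slope, even when the errors depend on the covariate. Under such dependence our results concern the marginal law of $\varepsilon$, not that of a standardized error, and we make no claim of efficiency. Efficient weighting, serially dependent observations and the finite sample behaviour of the tests remain to be studied.

## Appendix A Auxiliary results

We use Corollary 5.1 of Chernozhukov et al. (2014). Let $\mathcal G$ be a pointwise measurable class with envelope $g_*$. Suppose that its $L^2(Q)$ covering numbers at radius $t\|g_*\|_{Q,2}$ are at most $(A/t)^\nu$ for all finitely supported $Q$ and $0<t\le1$, where $A\ge3$ and $\nu\ge1$. If $\sup_{\mathcal G}Pg^2\le s^2\le Pg_*^2$ and $\Lambda=\nu\log(A\|g_*\|_{P,2}/s)$, then for iid observations $O_i$ and a universal constant $C$,

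$$\sqrt m\,E\sup_{g\in\mathcal G}|(P_m-P)g|\le C\Big(s\sqrt\Lambda+\frac\Lambda{\sqrt m}\big(E\max_{i\le m}g_*(O_i)^2\big)^{1/2}\Big).\tag{A.1}$$

The covering condition holds with universal $A,\nu$ for differences of indicators of half-lines. It also holds for the translates of a compactly supported function of bounded variation, with the total variation as envelope (see Nolan and Pollard, 1987, Lemma 22). It is preserved when the class is multiplied by a fixed function and the envelope by its absolute value.

Fix an orthonormal basis, and let $Q_d$ project onto the orthogonal complement of its first $d$ elements. Parts (a) and (b) of the next lemma follow the argument of Mourtada and Rosasco (2022, Lemmas 2 and 3).

**Lemma A.1.** *Let $V$ be a function of $X$ with values in $\mathbb R\times\mathcal H$ and $\|V\|\le1$, and let $V_1,\dots,V_m$ be independent copies. For $a\ge1$ put $S=\sum_jV_j\otimes V_j$, $G=(S+a)^{-1}$ and $\ell=\langle V,GV\rangle\le1$.*

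*(a) For each fixed vector $v$, $E[\langle V,Gv\rangle^2(1+\ell)^{-2}]\le E\langle v,Gv\rangle/m$.*

*(b) For each $d\ge0$, $E\operatorname{tr}(GS)\le d+mE\|Q_dV\|^2$ and $E\ell\le2d/m+2E\|Q_dV\|^2$.*

*(c) If $g\in L^2(P_X)$ and $v=E[gV]$, then $mE\langle v,Gv\rangle\le E[g^2(1+\ell)^2]$.*

**Proof of Lemma A.1.** Put $S_+=S+V\otimes V$ and $G_+=(S_+ +a)^{-1}\le G$. The Sherman–Morrison formula gives $GV=(1+\ell)G_+V$. By exchangeability,

$$E\langle V,G_+v\rangle^2=\frac{E\langle G_+v,S_+G_+v\rangle}{m+1}\le\frac{E\langle v,Gv\rangle}m,$$

which is (a).

The operator $GS$ is bounded both by the identity and by $S$. Hence $\operatorname{tr}(GS)\le d+\sum_j\|Q_dV_j\|^2$. Apply this also to $S_+$, and use

$$E\ell\le2E\langle V,G_+V\rangle=\frac{2E\operatorname{tr}(G_+S_+)}{m+1}$$

to obtain (b).

Finally, $q=E\langle v,Gv\rangle=E[g\langle V,Gv\rangle]$ satisfies $q^2\le E[g^2(1+\ell)^2]\,q/m$ by the Cauchy–Schwarz inequality and (a). This is (c). $\Box$

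**Lemma A.2.** *Assume (M), (X) and (v), and let $\theta$ be orthogonal to the kernel of $\Gamma=E[U\otimes U]$. For $b=\theta-\tilde\theta$ and $\Delta=\langle U,b\rangle$,*

$$E\|b\|^2+\sqrt m\,E\big[\Delta^2I\{\|U\|^2\le\sqrt m\}+|\Delta|I\{\|U\|^2>\sqrt m\}\big]\to0.$$

*The left side is also bounded by a constant depending only on upper bounds for $\|\theta\|$, $\sigma$ and $E\|X\|^2$.*

**Proof of Lemma A.2.** In this proof let $\omega=\max(m^{1/4},\|U\|)$, $V=U/\omega$ and $a=1$. Then $b=G\theta-G\sum_jV_j\varepsilon_j/\omega_j$. Given the covariates, the variables $\varepsilon_j/\omega_j$ are independent and centred, with variances at most $\sigma^2/\sqrt m$. Also $E\|Q_dV\|^2\le E\|Q_dU\|^2/\sqrt m$. Lemma A.1(a) and (b) give

$$\max\big(E\|b\|^2,\ mE\langle V,b\rangle^2\big)\le4E\langle\theta,G\theta\rangle+2\sigma^2\big(dm^{-1/2}+E\|Q_dU\|^2\big).\tag{A.2}$$

For every fixed $c$, the law of large numbers and dominated convergence show that

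$$m^{-1/2}Sc=\frac1m\sum_j\min\Big(1,\frac{\sqrt m}{\|U_j\|^2}\Big)\langle U_j,c\rangle U_j\to\Gamma c\quad\text{in }L^1.$$

Both $G$ and $GS$ are contractions, so $\|G\theta\|\le\|\theta-m^{-1/2}Sc\|+m^{-1/2}\|c\|$. Since $\theta$ lies in the closure of the range of $\Gamma$, we get $E\|G\theta\|\to0$.

Letting $m\to\infty$ and then $d\to\infty$ shows that the left side of (A.2) tends to zero. Taking $d=0$ bounds it by $4\|\theta\|^2+2\sigma^2E\|U\|^2$. Both assertions now follow from

$$E[\Delta^2I\{\|U\|^2\le\sqrt m\}]\le\sqrt m\,E\langle V,b\rangle^2,\qquad E[|\Delta|I\{\|U\|^2>\sqrt m\}]\le\big(E\|U\|^2\,E\langle V,b\rangle^2\big)^{1/2}.\qquad\Box$$

**Lemma A.3.** *Assume (M) and (v). Let $\omega,V,\Pi$ be as in Section 2 and $G$ as in Lemma A.1. For $g\in L^2(P_X)$ put*

$$\Xi_a(g)=\sqrt m\sum_{j=1}^m\langle V_j,G\,E[gV]\rangle\frac{\varepsilon_j}{\omega_j},\qquad\Xi(g)=\frac1{\sqrt m}\sum_{j=1}^m(\Pi g)(X_j)\frac{\varepsilon_j}{\omega_j}.$$

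*Both have second moment at most $4\sigma^2Eg^2$. For fixed $a$ and $g$, $E[(\Xi_a(g)-\Xi(g))^2]\to0$.*

**Proof of Lemma A.3.** Put $v=E[gV]$. Conditioning on the covariates gives $E\Xi(g)^2\le\sigma^2Eg^2$ and $E\Xi_a(g)^2\le\sigma^2mE\langle v,Gv\rangle$. Lemma A.1(c) yields the bound.

Both maps depend on $g$ only through $\Pi g$. By the bound and density, it suffices to prove convergence for $g=\langle V,c\rangle$. With $w=mGv-c$, the difference equals $m^{-1/2}\sum_j\langle V_j,w\rangle\varepsilon_j/\omega_j$. Its second moment is at most $\sigma^2$ times

$$\frac1mE\langle w,G^{-1}w\rangle=mE\langle v,Gv\rangle-Eg^2+\frac{a\|c\|^2}m\le3E[g^2\ell]+\frac{a\|c\|^2}m.$$

Here we used $\langle v,c\rangle=Eg^2$, $E\langle c,Sc\rangle=mEg^2$ and Lemma A.1(c). The right side tends to zero, because $|g|\le\|c\|$ and $E\ell\to0$ by Lemma A.1(b). $\Box$

**Lemma A.4.** *Let $u_1,\dots,u_n$ be fixed nonzero vectors in a Hilbert space with $\sum_i\|u_i\|\le nR$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with densities bounded by $L$. Fix $z\in\mathbb R$ and $\delta\in[n^{-1/2},1]$, and put*

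$$s_i(b)=z+\langle u_i,b\rangle-\varepsilon_i,\qquad Z(b)=\sum_i\big(I\{s_i(b)\ge0\}-\mathbb P(s_i(b)\ge0)\big).$$

*With probability at least $1-Cn^{-3}$,*

$$\sup_{\|b\|\le\delta}|Z(b)-Z(0)|\le C(n\delta)^{2/3},$$

*where $C$ depends only on $L$ and $R$.*

**Proof of Lemma A.4.** We work in the span of the $u_i$. Let $\zeta$ be a standard Gaussian vector in this space, and let $Z_h(b)=E_\zeta Z(b+h\zeta)$.

We begin with a general bound. Let $\xi_i(w)$ be measurable functions of $(\varepsilon_i,w)$ with $|\xi_i|\le1$. Put $H=\sum_i(\xi_i-E\xi_i)$ and $v=\sum_iE\xi_i^2$. Suppose that $E_\zeta v(b+h\zeta)\le Cnh$ for all $\|b\|\le\delta$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $E\exp(tH(w)-t^2v(w))\le1$ for $|t|\le1$.

Integrate over $w$ with respect to the law $\pi$ of $h\zeta$, and apply Markov's inequality. Then use the entropy inequality

$$\int g\,d\pi'\le\operatorname{KL}(\pi',\pi)+\log\int e^g\,d\pi,$$

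where $\pi'$ is the law of $b+h\zeta$, so that $\operatorname{KL}(\pi',\pi)=\|b\|^2/(2h^2)$. For fixed $t\in(0,1]$, with probability at least $1-2n^{-4}$,

$$\sup_{\|b\|\le\delta}|E_\zeta H(b+h\zeta)|\le Ctnh+\frac{q_h}t,\qquad q_h=\frac{\delta^2}{2h^2}+4\log n.$$

For the best $t$ this is at most $C\lambda(h)$, where $\lambda(h)=\sqrt{nhq_h}+q_h$.

Let $h_j=2^{-j}\delta$, and let $p$ be the first index with $h_p\le(\delta^2/n)^{1/3}$. Then $p\le C\log n$ and $h_p>\frac12(\delta^2/n)^{1/3}$. We apply the general bound in three ways, each uniformly in $\|b\|\le\delta$.

*The coarsest scale.* Take $h=h_0$ and $\xi_i(w)=I\{s_i(w)\ge0\}-I\{s_i(0)\ge0\}$. As $E\xi_i(w)^2\le L|\langle u_i,w\rangle|$, the variance condition holds. Thus $|Z_{h_0}(b)-Z(0)|\le C\lambda(h_0)$.

*The intermediate scales.* For $h=h_j$ with $1\le j\le p$, take

$$\xi_i(w)=I\{s_i(w)\ge0\}-\Phi\Big(\frac{s_i(w)}{\sqrt3\,h\|u_i\|}\Big).$$

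Then $E\xi_i(w)^2\le Ch\|u_i\|$, and

$$E_\zeta\xi_i(b+h\zeta)=\Phi\Big(\frac{s_i(b)}{h\|u_i\|}\Big)-\Phi\Big(\frac{s_i(b)}{2h\|u_i\|}\Big).$$

Hence $|Z_{h_j}(b)-Z_{h_{j-1}}(b)|\le C\lambda(h_j)$.

*The finest scale.* Take $h=h_p$ and $\xi_i(w)=I\{|s_i(w)|\le h\|u_i\|\}$, so that $E\xi_i=E\xi_i^2\le2Lh\|u_i\|$. For a standard normal variable $N$,

$$|I\{y\ge0\}-\Phi(y)|=\Phi(-|y|)\le3\,\mathbb P(|y+N|\le1),$$

because $\Phi(-|y|-1)\le e^{-1/2}\Phi(-|y|)$. Therefore

$$|Z(b)-Z_{h_p}(b)|\le3E_\zeta\sum_i(\xi_i+E\xi_i)(b+h_p\zeta)\le C\lambda(h_p)+Cnh_p.$$

These $p+2$ bounds hold simultaneously with probability at least $1-Cn^{-3}$. Their sum is at most

$$C\Big(nh_p+\sqrt{n\delta^2/h_p}+\delta^2/h_p^2+\sqrt{n\delta\log n}+\log^2n\Big)\le C(n\delta)^{2/3},$$

where the last step uses $n\delta\ge\sqrt n$. $\Box$
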